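# Learning Nonlinear Cyclic Causal Models with Latent Variables: Restricted Mechanisms and Generic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized experiments identify the coefficients of a linear causal model with cycles and latent variables exactly when they satisfy the pair condition, and about $\log_2 n$ experiments on $n$ variables can do so. We show that the same condition is sufficient, and in the worst case necessary, for nonlinear models whose noise distribution is generic. The models are smooth. Each variable has one scalar disturbance that enters monotonically, and each experiment has a unique, nondegenerate equilibrium. We require only one further thing of the true and the competing mechanisms: in each experiment, each must satisfy *some* nontrivial algebraic differential equation in the variables that are not intervened on. The equation need not be known. This covers additive noise, location-scale and post-nonlinear models on arbitrary graphs. For equations of bounded order and degree, almost every Gaussian mixture with sufficiently many components is generic, for all such mechanisms at once. Gaussian noise and independent noise are not covered. For generic noise, bounded order and degree, uniform smoothness bounds, and at least two passive variables per experiment, we also estimate all direct effects on compact sets at the rate $N^{-1/2+\eta}$, for any given $\eta>0$.

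**Keywords:** causality, randomized experiments, nonlinear structural equation models, latent confounders, cycles, generic identifiability

## 1. Introduction

Many systems that scientists perturb, such as cells and markets, contain feedback, are subject to unmeasured influences, and respond nonlinearly. An experimenter who wants a causal model of such a system needs to know which experiments will determine it.

For linear systems the answer is known. Hyttinen et al. (2012) proved that the direct effects are identified if and only if, for each ordered pair of variables, some experiment randomizes the first and leaves the second alone. This *pair condition* can be met with logarithmically many experiments, and the result needs neither acyclicity, nor causal sufficiency, nor faithfulness. The condition also characterizes identifiability for acyclic noisy-or models (Hyttinen et al., 2011). The 2012 paper closes by asking how little one must assume about a model for the pair condition to suffice.

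Later work on confounded nonlinear models has mostly assumed acyclicity. Saengkyongam and Silva (2020) identify joint effects from one experiment per treatment, under additive Gaussian noise. Kekić et al. (2025) do so for an additive outcome mechanism. Elahi et al. (2024), again with additive Gaussian noise, use $O(\Delta\log^3 n)$ experiments on graphs of degree $\Delta$. Sethuraman and Fekri (2025) allow both cycles and confounding. They recover an interventional Markov equivalence class under faithfulness, and leave open which experiments give exact recovery.

The obstacle is well known in econometrics. An experiment reveals how a distribution moves, but not which unit moves where. Brown (1983) and Roehrig (1988) based their identification theorems on the claim that the first determines the second. Benkard and Berry (2006) refuted the claim: a competing model can rearrange the units without changing their distribution. Identification has since been obtained from exclusive instruments that enter through an index (Matzkin, 2008; Berry and Haile, 2018). The same rearrangements obstruct the identification of multivariate counterfactuals (Nasr-Esfahany and Kiciman, 2023), where they have been excluded with the help of observed covariates (Nasr-Esfahany et al., 2023; Braun et al., 2026).

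In this paper we answer the question of Hyttinen et al. (2012) for smooth, uniquely solvable models with scalar monotone disturbances and a generic noise distribution. *Any* algebraic differential equation in the non-intervened variables, imposed on each mechanism, makes the pair condition sufficient. Additivity of the noise is one such equation, and the absence of one edge from a non-intervened variable is another. The true and the competing model may satisfy different equations. Genericity is asked only of the true noise distribution, so the mechanisms may be linear, unfaithful, or chosen after the noise distribution is known. Under uniform bounds on complexity and smoothness, we also show that the direct effects can be estimated at nearly the parametric rate.

The proof compares two counts. A restricted function of $m$ variables has $O(r^{m-1})$ free derivatives up to order $r$, whereas preserving a density imposes on the order of $r^m$ conditions. Counting of this kind goes back to Hilbert (1902) and Ostrowski (1920). We combine it with transversality at two points (see Golubitsky and Guillemin, 1973) and, for the rate, with a covering argument in the manner of Hunt and Kaloshin (1999).

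Section 2 describes the model and the two hypotheses. Section 3 derives the identifiability conditions. Section 4 gives the learning method and describes what remains undetermined when the pair condition fails. An extension and conclusions follow in Sections 5 and 6. The longer proofs are in the appendices.

## 2. Model

We first define the model (Section 2.1) and the experiments (Section 2.2). We then state the hypothesis on the mechanisms (Section 2.3) and the hypothesis on the noise (Section 2.4). Throughout, *smooth* means infinitely differentiable.

### 2.1 Nonlinear Cyclic Model with Latent Variables

Let $V=\{1,\dots,n\}$ with $n\ge2$. Each observed variable obeys a structural equation
$$x_u:=F_u(x_{V\setminus u},e_u),$$
where $F_u$ is increasing in the disturbance $e_u$. It is convenient to solve this equation for the disturbance and write it as $\varphi_u(x)=e_u$.

**Definition 1 (Nonlinear Cyclic Model with Latent Variables)** *A model $(\varphi,P)$ consists of a smooth map $\varphi:\mathbb R^n\to\mathbb R^n$ with $\partial_u\varphi_u>0$ for all $u$, and a probability distribution $P$ of the disturbance vector $e\in\mathbb R^n$.*

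Latent variables are represented by dependence among the disturbances. We call a value of $e$ a *unit*. The *direct effect* of $x_j$ on $x_u$ at the point $x$ is
$$b_{uj}(x)=\frac{\partial F_u}{\partial x_j}=-\frac{\partial_j\varphi_u(x)}{\partial_u\varphi_u(x)},\qquad j\ne u.$$
The graph contains $x_j\to x_u$ when $b_{uj}$ is not identically zero, and it may have cycles. The linear model is the case $\varphi(x)=(\mathbf I-\mathbf B)x$.

The scale on which a disturbance is measured has no causal meaning. We therefore say that $(\varphi,P)$ and $(\psi,\tilde P)$ have the *same mechanisms* if $\psi_u=H_u\circ\varphi_u$ for increasing diffeomorphisms $H_u$ of $\mathbb R$. They then have the same graph, the same direct effects, and the same counterfactual outcomes for every passively observed unit. They are the *same model* if, in addition, $\tilde P$ is the distribution of $(H_u(e_u))_{u\in V}$.

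### 2.2 Experiments

An experiment $\mathcal E=(J,U)$ partitions $V$ into intervened variables $J$ and passive variables $U$. It sets $x_J$ to a recorded value $c$, drawn from the standard normal distribution independently of $e$. The remaining variables $y=x_U$ solve
$$\varphi^c(y)=e_U,\qquad\text{where }\ \varphi^c(y):=\varphi_U(x_U=y,\ x_J=c).$$
Passive observation is the *null experiment* $J=\emptyset$.

**Definition 2 (Weak Stability)** *A model is weakly stable if $\varphi^c$ is a diffeomorphism of $\mathbb R^U$ for every partition $(J,U)$ and every $c\in\mathbb R^J$.*

For linear models this is the condition of the same name in Hyttinen et al. (2012). It is a smooth form of the unique solvability of Bongers et al. (2021). All models are weakly stable until Section 5.

Two models give the *same data* in an experiment if they give the same distribution of $(c,y)$. By continuity in $c$, this means that they give the same distribution of $y$ for every $c$. For a diffeomorphism $S$ and a function $h$, write
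$$S^*h=(h\circ S)\,|\det DS|.$$
If $e_U$ has density $p_U$, then the density of $y$ given $c$ is
$$q(\cdot\mid c)=(\varphi^c)^*p_U.\tag{1}$$

### 2.3 Restrictions on the Mechanisms

The usual assumptions on functional form imply differential equations. In the following table $f$, $\sigma>0$, $g$ and $F_u$ are arbitrary smooth functions compatible with Definitions 1 and 2, and $u,j,l$ are distinct passive variables.

| Mechanism | Equation satisfied by $\varphi_u$ |
|---|---|
| additive noise, $x_u=f(x_{V\setminus u})+e_u$ | $\partial_u\varphi_u=1$ |
| location-scale, $x_u=f(x_{V\setminus u})+\sigma(x_{V\setminus u})e_u$ | $\partial_u^2\varphi_u=0$ |
| post-nonlinear, $x_u=g\big(f(x_{V\setminus u})+\sigma(x_{V\setminus u})e_u\big)$ | $\partial_u\varphi_u\,\partial_j\partial_u^2\varphi_u=\partial_u^2\varphi_u\,\partial_j\partial_u\varphi_u$ |
| index, $x_u=g\big(f(x_{V\setminus u}),e_u\big)$ | $\partial_j\varphi_u\,\partial_u\partial_l\varphi_u=\partial_l\varphi_u\,\partial_u\partial_j\varphi_u$ |
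| any $F_u$ of which $x_j$ is not a parent | $\partial_j\varphi_u=0$ |

We will use only the existence of such an equation.

**Definition 3 (Restriction)** *Let $s\ge1$. A smooth function $F$ on an open subset of $\mathbb R^m$ is $s$-restricted if some nonzero real polynomial $R$ of degree at most $s$ satisfies*
$$R\big(y,(\partial^\alpha F(y))_{|\alpha|\le s}\big)=0\quad\text{for all }y.$$
*It is $\infty$-restricted if it is $s$-restricted for some finite $s$. A map is $s$-restricted if all its components are. Given a set of experiments, a model is $s$-restricted if $\varphi^c$ is $s$-restricted for every $c$, in each of these experiments with $J\ne\emptyset$ and $|U|\ge2$.*

The polynomial may depend arbitrarily on the experiment, the component and $c$. Models of the first three types in the table are 3-restricted for every set of experiments.

The $\infty$-restricted class also contains every $\varphi_u$ computed by finitely many arithmetic operations, exponentials and logarithms, with all intermediate results analytic. Neural networks with tanh or softplus units are examples. Indeed, all derivatives of such a function lie in one finitely generated field over $\mathbb R$, so sufficiently many of the $\partial_u^k\varphi_u$ are algebraically dependent.

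### 2.4 Asymmetric Noise

Consider three variables with no edges and standard normal disturbances, and intervene on $x_1$. A competing model can take $\psi_1=x_1$ and let $(\psi_2,\psi_3)$ be the rotation of $(x_2,x_3)$ through a nonconstant angle $\theta(x_1)\in(-\pi/2,\pi/2)$. This is a location-scale model with feedback, and it gives the same data. The cause of the ambiguity is a symmetry of the noise that the mechanisms are able to express.

Let $\mathcal S_s(\mathbb R^m)$ be the set of maps
$$S=\Phi_4\circ\Phi_3^{-1}\circ\Phi_2\circ\Phi_1^{-1}\quad\text{with }\det DS>0,\tag{2}$$
where $\Phi_1,\dots,\Phi_4$ are $s$-restricted diffeomorphisms of $\mathbb R^m$.

**Definition 4 (Asymmetry)** *A distribution $P$ is $s$-asymmetric if all its marginals have smooth positive densities $p_U$ and, for each $U\subseteq V$ with $|U|\ge2$, the identity is the only $S\in\mathcal S_s(\mathbb R^U)$ with $S^*p_U=p_U$.*

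The set $\mathcal S_s$ is infinite-dimensional, so it is not evident that such distributions exist. At a single point, however, $\mathcal S_s$ is small. Write $j^rF(y)=(\partial^\alpha F(y))_{|\alpha|\le r}$. For a scalar function this vector has $Q_r=\binom{r+m}{m}$ entries.

**Lemma 5 (Counting Derivatives)** *For finite $s$ there is a constant $C(m,s)$ with the following property. For each $r\ge s$ there is a closed semialgebraic set $W_r$, of dimension at most $C(m,s)\,r^{m-1}$, that contains $(e,j^{r+1}S(e))$ for every $S\in\mathcal S_s(\mathbb R^m)$ and every $e$. This also holds when the maps in (2) are defined only locally.*

Now fix a nondegenerate centered Gaussian density $\gamma$ on $\mathbb R^n$ and a nonnegative, smooth, integrable function $p_0$ with smooth marginals. Consider the densities
$$p\ \propto\ p_0+\sum_{l=1}^L a_l\,\gamma(\cdot-\mu_l),\qquad a_l>0,\quad\mu_l\in\mathbb R^n.\tag{3}$$
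With $p_0=0$ these are Gaussian mixtures, which arise from Gaussian noise and one hidden common cause with $L$ states. With small weights they are perturbations of a given density $p_0$.

For finite $L$, *almost every* refers to Lebesgue measure on the weights and means. For $L=\infty$, it means with probability one when all $a_l$ and $\mu_l$ are independent, $\mu_l$ is standard normal, and $a_l$ is uniform on $(0,\epsilon2^{-l})$ for a fixed $\epsilon>0$.

**Theorem 6 (Generic Asymmetry)** *For finite $s$ there is a finite $L_0(n,s)$ such that, whenever $L_0\le L\le\infty$, almost every density (3) is $s$-asymmetric. For $L=\infty$, almost every density (3) is $\infty$-asymmetric.*

In particular, every probability density can be approximated in total variation by $\infty$-asymmetric ones. Lemma 5 and Theorem 6 are proved in Appendices A and B.

## 3. Identifiability

Fix $s\in\{1,2,\dots,\infty\}$ and experiments $\{\mathcal E_k\}_{k=1,\dots,K}$. We say that the experiments *identify the mechanisms* of an $s$-restricted model if every $s$-restricted model that gives the same data has the same mechanisms. Identification of the whole model is defined in the same way. No condition is placed on the noise distribution of the competing model.

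### 3.1 Sufficiency

Suppose that $s$-restricted models $(\varphi,P)$ and $(\psi,\tilde P)$ give the same data in an experiment with $J$ and $U$ nonempty, and that $P$ is $s$-asymmetric. For each $c$, the diffeomorphism
$$T_c=\psi^c\circ(\varphi^c)^{-1}$$
carries the marginal $P_U$ to $\tilde P_U$. Hence, for any two intervention values, the map
$$S=T_{c'}^{-1}\circ T_c=\varphi^{c'}\circ(\psi^{c'})^{-1}\circ\psi^c\circ(\varphi^c)^{-1}\tag{4}$$
preserves $P_U$. The sign of $\det DT_c$ is constant in $c$ by continuity, so $\det DS>0$.

If $|U|\ge2$, then $S\in\mathcal S_s$, and asymmetry makes $S$ the identity. If $|U|=1$, then $S$ is increasing and preserves a strictly increasing distribution function, so it is again the identity. Thus $T_c$ does not depend on $c$, which proves the following lemma.

**Lemma 7 (Matching Units)** *Suppose that two $s$-restricted models give the same data in one of the experiments $(J,U)$, and that the first has $s$-asymmetric noise. Then there is a diffeomorphism $T$ of $\mathbb R^U$ with $\psi_U(x)=T(\varphi_U(x))$ for all $x$.*

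For the null experiment the statement is trivial. The lemma says that the two models agree on which outcome under $c'$ belongs to the same unit as a given outcome under $c$. It is the claim of Brown and Roehrig, under hypotheses that make it true.

Neither hypothesis can be removed from the lemma. The rotation in Section 2.4 shows this for asymmetry. For the restriction, let $p_{\{2,3\}}$ in that example be any smooth positive density, and let $\chi\ne0$ be smooth with compact support in $\mathbb R^2$. The flow of the vector field $(-\partial_3\chi,\partial_2\chi)/p_{\{2,3\}}$ preserves this density. Replacing the rotation by this flow, run for a small time $\theta(x_1)$, gives a weakly stable competitor that violates the conclusion.

It remains to combine the experiments.

**Definition 8 (Pair Condition; Hyttinen et al., 2012)** *A set of experiments satisfies the pair condition for the ordered pair $(j,u)$, $j\ne u$, if one of them has $j\in J$ and $u\in U$.*

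Put $H=\psi\circ\varphi^{-1}$. By Lemma 7, $H_U(e)$ depends only on $e_U$ in each experiment. Therefore
$$\partial_jH_u\equiv0\quad\text{whenever the pair condition holds for }(j,u).\tag{5}$$
If it holds for all pairs, then $H_u$ is a function of $e_u$ alone. Since $H$ is a diffeomorphism, so is each $H_u$. It is increasing because $\partial_u\psi_u=H_u'\,\partial_u\varphi_u$. Finally, agreement in the null experiment says that $\tilde P$ is the distribution of $H(e)$. We have proved the following theorem.

**Theorem 9 (Identifiability–Sufficiency)** *Experiments that satisfy the pair condition for all ordered pairs identify the mechanisms of every weakly stable, $s$-restricted model with $s$-asymmetric noise. If they include the null experiment, they identify the whole model.*

### 3.2 Necessity

Suppose that the pair condition fails for $(j,u)$. We use the simplest case of the perturbation of Hyttinen et al. (2012). Compare the model $\varphi=\mathrm{id}$, with any noise distribution $P$, to the model with the single edge
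$$x_u:=x_j+\tilde e_u,\qquad \tilde e_u=e_u-e_j,\qquad \tilde e_l=e_l\quad(l\ne u).$$
Every available experiment either intervenes on $x_u$ or leaves both $x_u$ and $x_j$ passive. In both cases the two models produce the same $x$ for every unit. Both are linear, hence 1-restricted, and their graphs differ.

Suppose next that the null experiment is missing and that $P$ has a positive continuous density $p$. Let $g\ne0$ be smooth on $\mathbb R$, with compact support and integral zero. For small $t\ne0$, the function $p(e)+t\prod_u g(e_u)$ is a different density with the same proper marginals. It therefore gives the same data. Combining these observations with Theorems 6 and 9 yields the main result.

**Corollary 10 (Model Identifiability)** *Let $s$ be finite and $L\ge L_0(n,s)$, or let $s=L=\infty$. Almost every density (3) has the following property, as does every $s$-asymmetric distribution. A set of experiments identifies the mechanisms of all weakly stable, $s$-restricted models with this noise distribution if and only if it satisfies the pair condition for all ordered pairs. It identifies all these models in full if and only if it also contains the null experiment.*

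The exceptional null set depends on neither the mechanisms nor the experiments. Necessity is a worst-case statement about the mechanisms.

The least number of experiments satisfying the pair condition is the least $K$ with $\binom K{\lfloor K/2\rfloor}\ge n$ (Spencer, 1970). There is also a design that leaves about half of the variables passive in every experiment. Number the variables $0,\dots,n-1$, and give the variable with binary digits $i_0,i_1,\dots$ (least significant first) the code word $(i_0,\,i_0+i_1,\,i_0+i_2,\dots)$ modulo 2. For each position and each bit value, intervene on the variables that have this value in this position.

The code words are distinct, so the pair condition holds. The variables $2i$ and $2i+1$ differ in every position, so $|U|\ge\lfloor n/2\rfloor$. If all in-degrees are at most $\lfloor n/2\rfloor-2$, each passive variable then has another passive variable that is not its parent, and the last row of the table applies.

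**Corollary 11 (Number of Experiments)** *Consider weakly stable models, and let the true noise distribution be 3-asymmetric.*

1. *Within each of the additive noise, location-scale and post-nonlinear classes, the least number of experiments that identifies all mechanisms is $\min\{K:\binom K{\lfloor K/2\rfloor}\ge n\}=\log_2n+O(\log\log n)$, exactly as for linear models.*
2. *Within the class of all models of in-degree at most $\lfloor n/2\rfloor-2$, with no further assumption on functional form, $2\lceil\log_2n\rceil$ experiments identify the mechanisms.*

## 4. Learning Method

Theorem 6 rests on derivatives of high order, so one might expect the inverse problem to be severely ill-posed. Section 4.1 shows that for smooth models it is not. Section 4.2 treats experiments that do not satisfy the pair condition.

### 4.1 Algorithm and Rate

A *cube* is a closed cube with sides parallel to the axes. We write $E_U$ for the projection of a cube $E$ to $\mathbb R^U$, and $\|\cdot\|_E$ for the supremum norm on $E$. A family of smooth maps is *bounded* if, for every $k$ and every compact set, its $C^k$ norms on that set are uniformly bounded.

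**Definition 12 (Bounded Class)** *A class $\mathcal C$ of weakly stable maps $\varphi$ is bounded if, for every partition $(J,U)$, the maps $x\mapsto(\varphi_U(x),x_J)$ with $\varphi\in\mathcal C$, together with their inverses, form a bounded family.*

An example is the class of additive noise models $x:=f(x)+e$, where $f$ ranges over a bounded family of contractions in the maximum norm with a common constant below one.

The algorithm looks for mechanisms whose residual vector has the same distribution at all intervention values. This is a version of estimation by minimum distance from independence (Brown and Wegkamp, 2002). It does not use the noise density.

**Algorithm 1** (Residual invariance)

1. Input $N$ independent samples from each experiment, a bounded class $\mathcal C$, a cube $X_0\subset\mathbb R^n$, and $\eta\in(0,1/2)$. Put $\delta=\eta/2$.
2. Choose cubes $E,X,Z\subset\mathbb R^n$ centered at the origin such that $\varphi(X_0)\subseteq E$, $\varphi^{-1}(E)\subseteq X$ and $\psi^c\circ(\varphi^c)^{-1}(E_U)\subseteq Z_U$, for all $\varphi,\psi\in\mathcal C$, all experiments and all $c\in X_J$.
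3. In each experiment with $J\ne\emptyset$, estimate the joint density of $(y,c)$ using a smooth, compactly supported kernel of order $\lceil n/\delta\rceil$ and bandwidth $N^{-\delta/(2n)}$. Divide by the known density of $c$ to obtain $\hat q(y\mid c)$.
4. For $\psi\in\mathcal C$, form the residual densities $\hat\pi_c=((\psi^c)^{-1})^*\hat q(\cdot\mid c)$. Let $\hat D(\psi)$ be the supremum of $\|\hat\pi_c-\hat\pi_{c'}\|_{Z_U}$ over these experiments and over $c,c'\in X_J$.
5. Choose $\hat\psi\in\mathcal C$ with $\hat D(\hat\psi)\le\inf_{\mathcal C}\hat D+N^{-1/2}$. Output its direct effects $\hat b_{uj}$.

The analysis needs a quantitative form of asymmetry: a map that nearly preserves the density must be nearly the identity.

**Lemma 13 (Stable Asymmetry)** *For finite $s$ and $\delta\in(0,1)$ there is a finite $L_1(n,s,\delta)$ such that, whenever $L_1\le L\le\infty$, almost every density (3) has the following property. For each $U$ with $|U|\ge2$, each cube $E\subset\mathbb R^U$ and each bounded family in $\mathcal S_s(\mathbb R^U)$, there is a constant $C$ such that every $S$ in the family satisfies*
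$$\|S-\mathrm{id}\|_E\le C\,\|S^*p_U-p_U\|_E^{\,1-\delta}.$$

**Theorem 14 (Rate of Convergence)** *Let $s$ be finite, $\eta\in(0,1/2)$ and $L_1(n,s,\eta/2)\le L\le\infty$. The following holds for almost every noise density (3). Suppose that the experiments satisfy the pair condition for all ordered pairs and that each has $|U|\ge2$. Let $\mathcal C$ be a bounded class of $s$-restricted mechanisms and $X_0$ a cube. Then there is a constant $C$ such that, for all $N$, Algorithm 1 satisfies*
$$\sup_{\varphi\in\mathcal C}\ \mathbb E\,\max_{j\ne u}\|\hat b_{uj}-b_{uj}\|_{X_0}\le C\,N^{-1/2+\eta}.$$

The expectation is an outer expectation if the choice in step 5 is not measurable. For $L=\infty$, almost every density has the stated property for all $\eta$ at once. The proofs are in Appendices C and D.

The theorem concerns the dependence on $N$ only. The constant depends on $n$, the noise density, $\mathcal C$, $X_0$ and $\eta$, and may be very large. Step 5 is an infinite-dimensional optimization, for which we claim no efficient procedure.

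### 4.2 Underdetermination

For any set of experiments that includes the null experiment, let
$$A(u)=\bigcap\{U_k:u\in U_k\}.$$
This set consists of $u$ and those $j$ for which the pair condition fails for $(j,u)$. By (5), a competitor with the same data has $H_u$ depending only on $e_{A(u)}$.

Conversely, suppose that each $H_u$ depends only on $e_{A(u)}$. Take any experiment, performed or not, with $A(u)\subseteq U$ for all $u\in U$. Then $\varphi_U(x)=e_U$ implies $\psi_U(x)=H_U(e)$. So the unit $e$ of the first model and the unit $H(e)$ of the second have the same equilibrium. Every performed experiment is of this kind, which gives the following description.

**Theorem 15 (Indistinguishable Models)** *Let the experiments include the null experiment. Let $(\varphi,P)$ and $(\psi,\tilde P)$ be weakly stable and $s$-restricted, with $P$ $s$-asymmetric, and put $H=\psi\circ\varphi^{-1}$. The models give the same data if and only if each $H_u$ depends only on $e_{A(u)}$ and $\tilde P$ is the distribution of $H(e)$. In that case they agree, unit by unit, in every experiment $(J,U)$ such that the pair condition holds for all pairs in $J\times U$.*

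These experiments include all those whose intervention sets are unions or intersections of the performed ones. The union and intersection lemma of Hyttinen et al. (2012) thus carries over to the present setting.

## 5. Extensions

Nonlinear systems may have several equilibria, and real interventions have a limited range. Both can be accommodated to some extent, because the proof of Theorem 6 is local. Equation (1) continues to hold on an open set $O$ of states if the equilibria in $O$ are nondegenerate and every unit that has an equilibrium in $O$ settles in it.

**Corollary 16 (Local Identifiability)** *For $s$ and $L$ as in Corollary 10, almost every density (3) has the following property. Let the experiments satisfy the pair condition for all ordered pairs, each with $|U|\ge2$. Let $\varphi$ and $\psi$ be smooth and $s$-restricted on an open set $O\subseteq\mathbb R^n$, and let all principal minors of their Jacobians be nonzero there. Suppose that for each experiment there is a function $\tilde p_U$ with $(\varphi^c)^*p_U=(\psi^c)^*\tilde p_U$ at all $(y,c)\in O$. Then $\varphi$ and $\psi$ have the same direct effects on $O$.*

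**Proof** Near a given point of $O$, and for $c'$ near $c$, the map (4) is defined locally, has positive determinant and satisfies $S^*p_U=p_U$. The local form of Lemma 5 and property (7) in Appendix B show that $S$ is the identity. Hence (5) holds locally, so $\nabla\psi_u$ is a multiple of $\nabla\varphi_u$ for each $u$. ∎

## 6. Conclusion

For smooth, weakly stable models with scalar monotone disturbances and generic noise, linearity can be replaced by any algebraic differential restriction on each mechanism in the passive variables. The pair condition then remains the exact condition for identifying all models of the class. Logarithmically many experiments determine the graph, the nonlinear mechanisms and the counterfactual outcomes, in the presence of both feedback and confounding. On bounded classes, the direct effects can be estimated at nearly the parametric rate.

The price is the genericity of the noise, which the linear theorem does not need. The argument draws its information from dependence among the disturbances, so it does not apply to independent or Gaussian noise. The number of mixture components required by our proof grows at least exponentially in $n$. We have not described the exceptional distributions, and we have not determined whether a hidden cause with polynomially many states is enough.

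## Appendix A. Proof of Lemma 5 (Counting Derivatives)

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). Finite unions, closures and images under rational maps are semialgebraic, and these operations do not increase the largest dimension. Dimensions add under products. A semialgebraic set of dimension $d$ is a finite union of smooth manifolds of dimension at most $d$.

### A.1 One Function

We first construct, for $r\ge s$, a semialgebraic set $Y_r$ of dimension $O(r^{m-1})$ that contains $(y,j^rF(y))$ for every $s$-restricted $F$ and every $y$. The device is the separant of differential algebra (Ritt, 1950).

Order multi-indices by total degree and then lexicographically. This order is preserved by adding a fixed multi-index. Let $z_\alpha$ be the indeterminate standing for $\partial^\alpha F$.

Take any nonempty open subset $O$ of the domain of $F$. Among the nonzero polynomials in $y$ and $(z_\alpha)_{|\alpha|\le s}$ that vanish along $F$ on $O$, choose $R$ of least degree. Its degree is at most $s$. It involves some $z_\alpha$, because a nonzero polynomial in $y$ cannot vanish on $O$. Let $\alpha$ be the largest index that occurs, and put $R'=\partial R/\partial z_\alpha$. This polynomial is nonzero and has smaller degree, so along $F$ it is nonzero at some point $y\in O$.

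Applying $\partial^\beta$, with $\beta\ne0$, to the identity $R=0$ gives
$$R'\,z_{\alpha+\beta}+R_\beta=0.\tag{6}$$
By induction on $|\beta|$, $R_\beta$ is a polynomial in $y$, in the coefficients of $R$, and in the $z_\nu$ with $\nu<\alpha+\beta$. At the chosen point, (6) can be solved recursively. It expresses $j^rF(y)$ as a rational function, depending only on $\alpha$, of

- the point $y$,
- the coefficients of $R$, whose number is bounded in terms of $m$ and $s$, and
- the $z_\nu$ with $|\nu|\le r$ for which $\nu$ is not of the form $\alpha+\beta$ with $\beta\ne0$.

The last group has $Q_r-Q_{r-|\alpha|}+1\le Q_r-Q_{r-s}+1=O(r^{m-1})$ members.

Let $Y_r$ be the closure of the union, over $|\alpha|\le s$, of the images of these rational maps, with $y$ kept as a coordinate. Since $O$ was arbitrary, $(y,j^rF(y))\in Y_r$ for a dense set of $y$. By continuity this holds for all $y$.

### A.2 Compositions

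For $S$ as in (2), put $y=\Phi_1^{-1}(e)$ and $y'=\Phi_3^{-1}(\Phi_2(y))$. Then $e=\Phi_1(y)$ and $S(e)=\Phi_4(y')$. By the chain rule and the formulas for the derivatives of an inverse, $(e,j^{r+1}S(e))$ is a fixed rational function of
$$j^{r+1}\Phi_1(y),\quad j^{r+1}\Phi_2(y),\quad j^{r+1}\Phi_3(y'),\quad j^{r+1}\Phi_4(y').$$
Each of the $4m$ components, together with its base point, lies in $Y_{r+1}$. Let $W_r$ be the closure of the image of $(Y_{r+1})^{4m}$ under this rational map, where it is defined. Its dimension is at most $4m\dim Y_{r+1}=O(r^{m-1})$. The whole argument is local. ∎

## Appendix B. Proof of Theorem 6 (Generic Asymmetry)

There are finitely many sets $U$, so it suffices to treat one. Put $m=|U|$, and first let $L$ be finite. Up to a constant factor, which plays no role,
$$p_U=g_0+h_a,\qquad h_a=\sum_{l=1}^La_l\gamma_{\mu_l}.$$
Here $g_0$ is the marginal of $p_0$, and $\gamma_\mu$ is the marginal of $\gamma$ translated by $\mu$. We now write $\mu_l\in\mathbb R^m$ for the projected means. A null set of projected means corresponds to a null set of original means.

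### B.1 Interpolation at Two Points

*Claim.* If $L>2m+2Q_k$, then almost every $(\mu_1,\dots,\mu_L)$ has the property that, for all $e\ne e'$, the linear map
$$\mathbb R^L\ni a\mapsto\big(j^kh_a(e),\,j^kh_a(e')\big)\in\mathbb R^{2Q_k}$$
is onto.

The proof follows an argument of Sontag (2002). If the property fails, there is a $\theta=(e,e',v)$, with $e\ne e'$ and $0\ne v\in\mathbb R^{2Q_k}$, such that
$$G(\theta,\mu)=v\cdot\big(j^k\gamma_\mu(e),\,j^k\gamma_\mu(e')\big)$$
vanishes at $\mu_1,\dots,\mu_L$. The function $G$ is analytic. Moreover, $G(\theta,\cdot)$ is the convolution of a Gaussian with a nonzero distribution supported on $\{e,e'\}$. Taking Fourier transforms shows that it is not identically zero.

Each $\mu_l$ is therefore a zero of finite order. So there are a multi-index $\alpha_l$ and a coordinate $i_l$ with
$$\partial_\mu^{\alpha_l}G(\theta,\mu_l)=0,\qquad\partial_{i_l}\partial_\mu^{\alpha_l}G(\theta,\mu_l)\ne0,$$
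where $\partial_{i_l}$ also acts on $\mu$. For each fixed choice of the $\alpha_l$ and $i_l$, these conditions define a manifold of codimension $L$ in the space of $(\theta,\mu_1,\dots,\mu_L)$. Its dimension is $2m+2Q_k+mL-L<mL$, so its projection to the means is a null set. There are countably many choices, and the claim follows.

### B.2 Finite Mixtures

For $\omega=(e,j^{r+1}S(e))$, write $e'=S(e)$ and define
$$\Lambda_\omega h=j^r\big((h\circ S)\det DS-h\big)(e)\in\mathbb R^{Q_r}.$$
This depends on $S$ only through $\omega$. Taking $S$ to be a polynomial map defines it for every $\omega$ in the ambient Euclidean space. It is linear in $h$ and smooth in $\omega$.

By Lemma 5, we can choose $r$ with $\dim W_r<Q_r$. Let $L>2m+2Q_{r+1}$, and fix means that satisfy the claim with $k=r+1$. We show that for almost every $a$,
$$\Lambda_\omega p_U\ne0\quad\text{for all }\omega\in W_r\text{ with }e'\ne e.\tag{7}$$

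The set of these $\omega$ is a finite union of manifolds $\Omega$ of dimension less than $Q_r$. For each such $\omega$, the map $a\mapsto\Lambda_\omega h_a$ is onto. Indeed, we may prescribe $j^rh_a(e')=0$ and any value of $j^rh_a(e)$, and then $\Lambda_\omega h_a=-j^rh_a(e)$. Hence
$$\{(\omega,a)\in\Omega\times\mathbb R^L:\Lambda_\omega(g_0+h_a)=0\}$$
is a manifold of dimension $\dim\Omega+L-Q_r<L$. Its projection to $\mathbb R^L$ is a null set, which proves (7).

Condition (7) says that the minimum of $|\Lambda_\omega p_U|$ is positive on each of countably many compact sets. It is therefore measurable in the weights and means, and by Fubini's theorem it holds for almost every density (3).

If $S\in\mathcal S_s$ preserves $p_U$, then $\Lambda_\omega p_U=0$ at every point $e$. By Lemma 5 and (7), $S(e)=e$ for every $e$.

### B.3 Infinite Mixtures

For $L=\infty$, the series (3) and its marginals converge uniformly, together with all their derivatives. Condition on the terms with $l>L_0(n,s)$ and absorb them into $p_0$. The remaining parameters have a joint density, so (7) holds with conditional probability one, and hence with probability one. Intersecting these events over $s$ gives $\infty$-asymmetry, because $\mathcal S_\infty=\bigcup_s\mathcal S_s$. ∎

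## Appendix C. Proof of Lemma 13 (Stable Asymmetry)

We use two standard facts. First, a bounded semialgebraic set of dimension at most $d$ can be covered by $O(\tau^{-d})$ balls of radius $\tau\le1$ (Yomdin and Comte, 2004, Chapter 5). Second, let $g$ range over a bounded family and let $E$ be a cube. For every $k$ and every $t\in(0,1)$,
$$\|g\|_{C^k(E)}\le C\,\|g\|_E^{\,1-t}.\tag{8}$$
This follows from the interpolation inequality $\|g\|_{C^k(E)}\le C\|g\|_E^{1-k/k'}\|g\|_{C^{k'}(E)}^{k/k'}$ (Nirenberg, 1959) with $k'$ large.

Keep the notation of Appendix B. Put $\lambda=\delta/4$, choose $r$ with $\dim W_r\le\lambda Q_r$, and set $Q=Q_r$ and $\kappa=\lambda/Q$. Let $L>2m+2Q_{r+1}$ be finite, and fix means as in B.2. For an integer $B\ge1$ and $\rho\in\{1/2,1/4,\dots\}$, let $W(B,\rho)$ be the compact set of $\omega\in W_r$ with
$$|e|\le B,\qquad\rho/2\le|e'-e|\le\rho,\qquad|j^{r+1}(S-\mathrm{id})(e)|\le\rho^{1-\kappa}.$$
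Constants below may depend on $B$ and the means, but not on $\rho$ or $\omega$.

### C.1 Sensitivity to the Weights

*Claim.* For small $\rho$ and all $\omega\in W(B,\rho)$, the $Q$ singular values of $a\mapsto\Lambda_\omega h_a$ are at least $c_1\rho^{1+\lambda}$, for some $c_1>0$.

Write $S=\mathrm{id}+\rho\xi$. Taylor expansion in the derivatives of $S-\mathrm{id}$ gives
$$\Lambda_\omega h_a=\rho\,j^r\big(\operatorname{div}(h_a\xi)\big)(e)+O(\rho^{2-2\kappa}|a|).\tag{9}$$
Choose a coordinate $i$ with $|\xi_i(e)|\ge1/(2\sqrt m)$, and let $1_i$ be the corresponding unit multi-index. Treat the derivatives $\partial^{\beta+1_i}h(e)$, $|\beta|\le r$, as unknowns, and set the other entries of $j^{r+1}h(e)$ to zero. We have
$$\partial^\beta\operatorname{div}(h\xi)=\sum_l\xi_l\,\partial^{\beta+1_l}h+\big(\text{terms with derivatives of $h$ of order at most }|\beta|\big).$$

Order the indices $\beta$ by $|\beta|$ and then by $\beta_i$. The map from the unknowns to $j^r\operatorname{div}(h\xi)(e)$ is then a triangular $Q\times Q$ matrix. Its diagonal entries equal $\xi_i(e)$, and all its entries are $O(\rho^{-\kappa})$. By Cramer's rule, its inverse has norm $O(\rho^{-\kappa Q})=O(\rho^{-\lambda})$.

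By B.1, the map $a\mapsto j^{r+1}h_a(e)$ is onto. By compactness, it has a right inverse that is bounded uniformly for $|e|\le B$. The singular values of the first term in (9) are therefore bounded below by a multiple of $\rho^{1+\lambda}$. The second term is negligible, because $2-2\kappa>1+\lambda$. This proves the claim.

### C.2 Almost All Weights

Put $\tau=\rho^{1+3\lambda}$. The sets $W(B,\rho)$ lie in a fixed bounded part of $W_r$. So $W(B,\rho)$ is covered by $O(\tau^{-\lambda Q})$ balls of radius $2\tau$ with centers in $W(B,\rho)$.

For $|a|\le B$, the vector $\Lambda_\omega(g_0+h_a)$ is uniformly Lipschitz in $\omega$. If its norm is at most $\tau$ somewhere on $W(B,\rho)$, it is therefore $O(\tau)$ at one of the centers. By C.1, for a given center this confines $a$ to a set of volume
$$O\big((\tau/\rho^{1+\lambda})^Q\big)=O(\rho^{2\lambda Q}).$$
The total volume of such $a$ is
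$$O\big(\tau^{-\lambda Q}\rho^{2\lambda Q}\big)=O\big(\rho^{\lambda Q(1-3\lambda)}\big),$$
which is summable over dyadic $\rho$.

By the Borel–Cantelli lemma, almost every $a$ has the following property. For every $B$ there is a $c_2>0$ such that, for all sufficiently small dyadic $\rho$,
$$|\Lambda_\omega p_U|\ge c_2\,\rho^{1+3\lambda}\quad\text{on }W(B,\rho).\tag{10}$$
Like (7), this is a measurable condition. As in B.2 and B.3, both (7) and (10) hold for almost every density (3), including when $L=\infty$.

### C.3 The Inequality

Assume (7) and (10). Let $S$ belong to the bounded family, with $d=\|S-\mathrm{id}\|_E>0$. Let $e\in E$ be a point where this maximum is attained, and put $\omega=(e,j^{r+1}S(e))$. Choose $B$ so that $E$ lies in the ball of radius $B$.

There is a $d_0>0$, independent of $S$, for which the following holds. If $d<d_0$, take the dyadic $\rho$ with $\rho/2<d\le\rho$. Then (8), with $t=\kappa/2$, gives $\omega\in W(B,\rho)$, and (10) gives $|\Lambda_\omega p_U|\ge c_2d^{1+3\lambda}$.

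If $d\ge d_0$, then $\omega$ lies in a fixed compact subset of $W_r$ on which $e'\ne e$. By (7), $|\Lambda_\omega p_U|$ is bounded away from zero there. Since $d$ is bounded above, the same inequality holds with another constant.

The functions $S^*p_U-p_U$ form a bounded family. A second use of (8) gives
$$d^{1+3\lambda}\le C\,\|S^*p_U-p_U\|_{C^r(E)}\le C'\,\|S^*p_U-p_U\|_E^{\,1-\lambda}.$$
The last norm is bounded and $(1-\lambda)/(1+3\lambda)\ge1-4\lambda=1-\delta$, so the lemma follows. ∎

## Appendix D. Proof of Theorem 14 (Rate of Convergence)

Let the noise density satisfy Lemma 13 with $\delta=\eta/2$. All constants are uniform over $\varphi,\psi\in\mathcal C$. Define $\pi_c$ and $D(\psi)$ as in step 4, with the true $q$ in place of $\hat q$. By (1), $T_c^*\pi_c=p_U$. In particular, $D(\varphi)=0$.

### D.1 The Criterion Controls the Direct Effects

For $c,c'\in X_J$, the maps $T_c$, their inverses and the maps $S$ in (4) form bounded families. We have
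$$S^*p_U-p_U=T_c^*(\pi_{c'}-\pi_c)\qquad\text{and}\qquad T_c(E_U)\subseteq Z_U.$$
Hence $\|S^*p_U-p_U\|_{E_U}\le CD(\psi)$. Lemma 13 and the identity $T_c=T_{c'}\circ S$ give
$$\|T_c-T_{c'}\|_{E_U}\le C\,D(\psi)^{1-\delta}.\tag{11}$$

Let $H=\psi\circ\varphi^{-1}$ and $j\ne u$, and take an experiment with $j\in J$ and $u\in U$. For $e\in E$ we have $H_U(e)=T_c(e_U)$, where $c=(\varphi^{-1}(e))_J\in X_J$. Let $e^0\in E$ be obtained from $e$ by setting $e_j$ to zero. Since $e^0_U=e_U$, (11) gives
$$|H_u(e)-H_u(e^0)|\le C\,D(\psi)^{1-\delta}.$$
These differences form a bounded family of functions of $e$, and their derivative in $e_j$ is $\partial_jH_u$. The quantity $D(\psi)$ is uniformly bounded, so (8) yields $\|\partial_jH_u\|_E\le CD(\psi)^{1-2\delta}$.

Differentiating $\psi_u=H_u\circ\varphi$ now gives, on $X_0$,
$$\nabla\psi_u=(\partial_uH_u\circ\varphi)\,\nabla\varphi_u+O\big(D(\psi)^{1-2\delta}\big).$$
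Thus $\partial_j\psi_u\,\partial_u\varphi_u-\partial_u\psi_u\,\partial_j\varphi_u=O(D(\psi)^{1-2\delta})$. By Definition 12 with $U=\{u\}$, both $\partial_u\psi_u$ and $\partial_u\varphi_u$ are bounded away from zero on $X_0$. The direct effects $b^\psi$ of $\psi$ therefore satisfy
$$\|b^\psi_{uj}-b_{uj}\|_{X_0}\le C\,D(\psi)^{1-2\delta}.\tag{12}$$

### D.2 Sampling Error

Step 4 evaluates $\hat q$ only on a fixed cube. Let $\varepsilon$ be the largest error of $\hat q$ on that cube over all experiments. Then $|\hat D-D|\le C\varepsilon$ on $\mathcal C$, and step 5 gives
$$D(\hat\psi)\le2C\varepsilon+N^{-1/2}.$$

The joint densities form a bounded family. With bandwidth $w=N^{-\delta/(2n)}$, the bias of the kernel estimate is $O(w^{n/\delta})=O(N^{-1/2})$. Each derivative of order at most $n$ of the rescaled kernel is $O(w^{-2n})=O(N^\delta)$. So the corresponding derivative of the estimate has variance $O(N^{2\delta-1})$ at each point. On a cube in $\mathbb R^n$, the supremum norm is bounded by a multiple of the $L^2$ Sobolev norm of order $n$. Hence $\mathbb E\varepsilon=O(N^{-1/2+\delta})$.

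By (12) and Jensen's inequality, the expected error is
$$O\big(N^{-(1/2-\delta)(1-2\delta)}\big)=O\big(N^{-1/2+2\delta}\big)=O\big(N^{-1/2+\eta}\big).\qquad∎$$
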